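\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sufficient Condition for Finite Horizon\\
Discrete-time Mean-field Stochastic $H_2/H_\infty$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Ma showed that the finite horizon $H_2/H_\infty$ problem for a discrete-time mean-field system is solvable whenever four coupled matrix-valued equations are solvable. We deduce their theorem, including the strict attenuation bound, from one energy identity. No bounded real lemma or linear-quadratic (LQ) theorem is needed. The noise is assumed to have conditional mean zero and conditional variance one, which is weaker than the independence used in the original proof. Three misprints in the equations are corrected.
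\end{abstract}

\section{Introduction}

This note concerns the mean-field system
\begin{equation}\label{sys}
\begin{cases}
x(k+1)=A(k)x(k)+\tilde A(k)\E x(k)+B(k)\nu(k)+\tilde B(k)\E\nu(k)+F_1(k)u(k)\\
\hspace{1.9cm}+\big[C(k)x(k)+\tilde C(k)\E x(k)+D(k)\nu(k)+\tilde D(k)\E\nu(k)\big]\omega(k),\\[1mm]
z(k)=\begin{bmatrix}\Phi(k)x(k)\\ \Psi(k)u(k)\end{bmatrix},\qquad
\Psi(k)^T\Psi(k)=I,\qquad x(0)=x_0\in R^n,
\end{cases}
\end{equation}
for $k=0,\dots,K$, with control $u(k)\in R^q$ and disturbance $\nu(k)\in R^l$. The coefficients and $x_0$ are deterministic. Let $\mathcal F_k$ be generated by $\omega(0),\dots,\omega(k)$, with $\mathcal F_{-1}$ trivial. The scalar noise is assumed to satisfy
\begin{equation}\label{noise}
\E[\omega(k)\mid\mathcal F_{k-1}]=0,\qquad \E[\omega(k)^2\mid\mathcal F_{k-1}]=1.
\end{equation}
One seeks a feedback control that keeps the gain from $\nu$ to $z$ below a given level and minimizes the output energy under the worst case disturbance.

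Limebeer, Anderson and Hendel \cite{LAH} formulated mixed $H_2/H_\infty$ control as a Nash game. The formulation was carried over to It\^o systems in \cite{CZ} and to discrete-time stochastic systems in \cite{ZHZ}. Versions in Hilbert spaces appeared recently in \cite{LHZD,SZMT}. Their coefficients act on the value of the state and not on its law, so they do not directly cover \eqref{sys}.

Mean-field LQ control was treated by Yong \cite{Y} in continuous time and by Elliott, Li and Ni \cite{ELN} in discrete time. For \eqref{sys}, Zhang and Ma \cite[Theorem 4.2]{ZM} gave a sufficient condition for $H_2/H_\infty$ solvability. They derive separate dynamics for $\E x$ and $x-\E x$, expand the cost in two lemmas, and complete a square in each component to obtain a bounded real lemma. They then state a parallel LQ theorem and repeat both computations for the closed loop. The step from a weak to a strict gain bound is referred to earlier work.

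We prove the same theorem, under \eqref{noise} and with the corrections listed in Remark \ref{misprints}, from a single lemma. The lemma is a Pythagorean identity over the whole horizon in which no system matrix occurs. Once it is added to a player's cost, the coupled equations say exactly that the result is a constant plus one square. The bounded real lemma and the LQ theorem of \cite{ZM} then become special cases of the main theorem instead of steps towards it.

The tools are classical. The splitting into mean and fluctuation and the completion of squares are used in \cite{Y,ELN,ZM}. Treating mean-field coefficients as operators is taken from \cite{ELN}, the work closest to this note in method. Letting one operator represent a coefficient at all times follows \cite{DL}. The change of input that gives strictness is also known; see \cite{SLY} and \cite[Proposition 10]{SZMT}. What we add is the operator form of the energy identity, with different weights on drift and noise, which lets the matrix equations be read off directly (Remark \ref{weights}).

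Section 2 proves the identity, and Section 3 proves the theorem. Section 4 gives examples that explain the corrections and the noise assumption. Section 5 concludes.

Notation: $N_K=\{0,\dots,K\}$. The Hilbert space $l^2_\omega$ consists of the sequences $(y(k))_{k\in N_K}$ of square integrable random vectors, of the appropriate dimension, with $y(k)$ measurable for $\mathcal F_{k-1}$. Its inner product is $\ip{y}{y'}=\sum_{k=0}^K\E[y(k)^Ty'(k)]$, with norm $\|\cdot\|$. All inputs belong to $l^2_\omega$. The superscript $T$ denotes a transpose or an adjoint, and $M^+(k)=M(k+1)$.

\section{An Energy Identity}

A deterministic matrix sequence acts on $l^2_\omega$ by termwise multiplication. Termwise expectation $\E$ is an orthogonal projection and commutes with this action. For two matrix sequences of equal size, put
\[
[M,\mathbb M]=M(I-\E)+\mathbb M\E,\qquad\text{so that}\quad M=[M,M].
\]
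Since $I-\E$ and $\E$ are complementary orthogonal projections, \emph{sums, products and adjoints of brackets are computed entry by entry}. For the same reason, $[M,\mathbb M]\ge hI$ if $M(k)\ge hI$ and $\mathbb M(k)\ge hI$ for all $k$.

Set $\mathbb A=A+\tilde A$ and $\mathcal A=[A,\mathbb A]=A+\tilde A\E$, and likewise for $B,C,D$. The state equation becomes
\begin{equation}\label{ac}
x(k+1)=a(k)+\omega(k)c(k),\qquad
a=\mathcal Ax+\mathcal B\nu+F_1u,\qquad c=\mathcal Cx+\mathcal D\nu .
\end{equation}
By \eqref{noise}, multiplication by $\omega(k)$ preserves the $L^2$ norm of $\mathcal F_{k-1}$-measurable vectors. In particular $x\in l^2_\omega$.

\begin{lemma}\label{energy}
Assume \eqref{noise}. Let $a,c\in l^2_\omega$, $x(0)=x_0\in R^n$ and $x(k+1)=a(k)+\omega(k)c(k)$. Let $P,Q$ be deterministic symmetric matrix sequences with $P(K+1)=Q(K+1)=0$, and put $\mathcal P=[P,Q]$, $\mathcal P^+=[P^+,Q^+]$. Then
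\begin{equation}\label{id}
\ip{\mathcal Px}{x}=x_0^TQ(0)x_0+\ip{\mathcal P^+a}{a}+\ip{P^+c}{c}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{noise}, $x(k+1)$ has mean $\E a(k)$ and fluctuation $(a(k)-\E a(k))+\omega(k)c(k)$. In the expected quadratic form of this fluctuation, conditioning on $\mathcal F_{k-1}$ removes the cross term and replaces $\omega(k)^2$ by $1$. The contribution of time $k+1$ to the left side of \eqref{id} is therefore
\[
\E\big[(a-\E a)^TP^+(a-\E a)\big]+(\E a)^TQ^+\E a+\E\big[c^TP^+c\big],
\]
evaluated at $k$. This is the contribution of time $k$ to the two inner products on the right, and it is zero for $k=K$. Time $0$ contributes $x_0^TQ(0)x_0$ to the left side.
\end{proof}

\begin{remark}\label{weights}
The drift has weight $\mathcal P^+$, but the noise has weight $P^+$. The one-step operator formula (2.13) in the arXiv version of \cite{ELN} puts the same weight on both, and that paper reaches its matrix equations by a separate argument. The weights must differ here because multiplication by $\omega(k)$ does not commute with $\E$: even a deterministic $c(k)$ produces pure fluctuation.
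\end{remark}

\section{Main Results}

Fix $\gamma>0$ and set
\[
J_1(u,\nu)=\gamma^2\|\nu\|^2-\|z\|^2,\qquad J_2(u,\nu)=\|z\|^2=\|\Phi x\|^2+\|u\|^2 .
\]
As in \cite{ZM}, a feedback law appearing as an argument acts on the actual state of \eqref{sys}.

\begin{definition}\label{def}
The feedback laws $u^*=Ux+\tilde U\E x$ and $\nu^*=Vx+\tilde V\E x$ \emph{solve the finite horizon $H_2/H_\infty$ problem} if the following hold.
\begin{enumerate}
\item[1)] For $u=u^*$ and $x_0=0$, the operator $L_K:\nu\mapsto z$ satisfies $\|L_K\|<\gamma$.
\item[2)] For every $x_0$, $\nu^*$ is the worst case disturbance and $u^*$ is optimal against it:
\[
J_1(u^*,\nu^*)\le J_1(u^*,\nu),\qquad J_2(u^*,\nu^*)\le J_2(u,\nu^*)\qquad\text{for all }u,\nu\in l^2_\omega .
\]
\end{enumerate}
\end{definition}

Write $\mathbb U=U+\tilde U$ and $\mathbb V=V+\tilde V$. With $k\in N_K$ suppressed, the four coupled equations are
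\begin{gather}
\begin{cases}
P_1=A_u^TP_1^+A_u+C^TP_1^+C-\Phi^T\Phi-U^TU-G_uH^{-1}G_u^T,\\
Q_1=\mathbb A_u^TQ_1^+\mathbb A_u+\mathbb C^TP_1^+\mathbb C-\Phi^T\Phi-\mathbb U^T\mathbb U-\tilde G_u\tilde H^{-1}\tilde G_u^T,\\
P_1(K+1)=Q_1(K+1)=0,\qquad H>0,\quad \tilde H>0,
\end{cases}\label{R1}\\
V=-H^{-1}G_u^T,\qquad \mathbb V=-\tilde H^{-1}\tilde G_u^T,\label{V}\\
\begin{cases}
\tilde P_1=A_\nu^T\tilde P_1^+A_\nu+C_\nu^T\tilde P_1^+C_\nu+\Phi^T\Phi-G_\nu H_1^{-1}G_\nu^T,\\
\tilde Q_1=\mathbb A_\nu^T\tilde Q_1^+\mathbb A_\nu+\mathbb C_\nu^T\tilde P_1^+\mathbb C_\nu+\Phi^T\Phi-\tilde G_\nu\tilde H_1^{-1}\tilde G_\nu^T,\\
\tilde P_1(K+1)=\tilde Q_1(K+1)=0,\qquad H_1>0,\quad \tilde H_1>0,
\end{cases}\label{R2}\\
U=-H_1^{-1}G_\nu^T,\qquad \mathbb U=-\tilde H_1^{-1}\tilde G_\nu^T,\label{U}
\end{gather}
where
\begin{align*}
A_u&=A+F_1U, & \mathbb A_u&=\mathbb A+F_1\mathbb U,\\
A_\nu&=A+BV,\quad C_\nu=C+DV, & \mathbb A_\nu&=\mathbb A+\mathbb B\mathbb V,\quad \mathbb C_\nu=\mathbb C+\mathbb D\mathbb V,\\
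H&=\gamma^2I+B^TP_1^+B+D^TP_1^+D, & \tilde H&=\gamma^2I+\mathbb B^TQ_1^+\mathbb B+\mathbb D^TP_1^+\mathbb D,\\
G_u&=A_u^TP_1^+B+C^TP_1^+D, & \tilde G_u&=\mathbb A_u^TQ_1^+\mathbb B+\mathbb C^TP_1^+\mathbb D,\\
H_1&=I+F_1^T\tilde P_1^+F_1, & \tilde H_1&=I+F_1^T\tilde Q_1^+F_1,\\
G_\nu&=A_\nu^T\tilde P_1^+F_1, & \tilde G_\nu&=\mathbb A_\nu^T\tilde Q_1^+F_1 .
\end{align*}
In any solution, $P_1,Q_1,\tilde P_1,\tilde Q_1$ are symmetric by backward induction.

\begin{theorem}[Zhang and Ma]\label{main}
Assume \eqref{noise}, and suppose that \eqref{R1}--\eqref{U} have a solution on $N_K$. Then
\[
u^*=Ux+\tilde U\E x,\qquad \nu^*=Vx+\tilde V\E x
\]
solve the finite horizon $H_2/H_\infty$ problem for \eqref{sys}. Moreover,
\[
J_1(u^*,\nu^*)=x_0^TQ_1(0)x_0,\qquad J_2(u^*,\nu^*)=x_0^T\tilde Q_1(0)x_0,
\]
and $Q_1(k)\le0\le\tilde Q_1(k)$ for all $k\in N_K$.
\end{theorem}

\begin{proof}
Put $\mathcal P=[P_1,Q_1]$, $\tilde{\mathcal P}=[\tilde P_1,\tilde Q_1]$, $\mathcal H=[H,\tilde H]$ and $\mathcal H_1=[H_1,\tilde H_1]$. Define $\mathcal U=[U,\mathbb U]$, and likewise $\mathcal V,\mathcal A_u,\mathcal A_\nu,\mathcal C_\nu$. Thus $u^*=\mathcal Ux$ and $\nu^*=\mathcal Vx$. The horizon is finite, so $\mathcal H,\mathcal H_1\ge hI$ for some $h>0$.

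\emph{Optimality.} Let $u=\mathcal Ux$ and let $\nu$ be arbitrary. In \eqref{ac} we have $a=\mathcal A_ux+\mathcal B\nu$ and $c=\mathcal Cx+\mathcal D\nu$. Lemma \ref{energy} gives
\begin{align}
J_1(u^*,\nu)-x_0^TQ_1(0)x_0
&=\gamma^2\|\nu\|^2-\|\Phi x\|^2-\|\mathcal Ux\|^2+\ip{\mathcal P^+a}{a}+\ip{P_1^+c}{c}-\ip{\mathcal Px}{x}\notag\\
&=\ip{\mathcal H(\nu-\mathcal Vx)}{\nu-\mathcal Vx}.\label{sq1}
\end{align}
The second equality compares the three coefficients of a quadratic form in $(\nu,x)$:
\begin{align*}
\gamma^2I+\mathcal B^T\mathcal P^+\mathcal B+\mathcal D^TP_1^+\mathcal D&=\mathcal H,\\
\mathcal B^T\mathcal P^+\mathcal A_u+\mathcal D^TP_1^+\mathcal C&=-\mathcal H\mathcal V,\\
\mathcal A_u^T\mathcal P^+\mathcal A_u+\mathcal C^TP_1^+\mathcal C-\Phi^T\Phi-\mathcal U^T\mathcal U-\mathcal P&=\mathcal V^T\mathcal H\mathcal V .
\end{align*}
Read entry by entry, the first line is the definition of $H$ and $\tilde H$, the second is \eqref{V}, and the third is \eqref{R1} with \eqref{V} inserted.

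Now let $\nu=\mathcal Vx$ and let $u$ be arbitrary, so that $a=\mathcal A_\nu x+F_1u$ and $c=\mathcal C_\nu x$. Lemma \ref{energy} gives
\begin{align}
J_2(u,\nu^*)-x_0^T\tilde Q_1(0)x_0
&=\|u\|^2+\|\Phi x\|^2+\ip{\tilde{\mathcal P}^+a}{a}+\ip{\tilde P_1^+c}{c}-\ip{\tilde{\mathcal P}x}{x}\notag\\
&=\ip{\mathcal H_1(u-\mathcal Ux)}{u-\mathcal Ux}.\label{sq2}
\end{align}
Here the three coefficients are $\mathcal H_1$ by definition, $-\mathcal H_1\mathcal U$ by \eqref{U}, and $\mathcal U^T\mathcal H_1\mathcal U$ by \eqref{R2} and \eqref{U}. Both squares are nonnegative and vanish at $(u^*,\nu^*)$. This proves 2) and the two cost formulas.

\emph{Strict attenuation.} Let $x_0=0$, $u=\mathcal Ux$ and $e=\nu-\mathcal Vx$. Substituting $\nu=\mathcal Vx+e$ in \eqref{ac} gives
\[
\|x(k+1)\|_{L^2}\le\beta\big(\|x(k)\|_{L^2}+\|e(k)\|_{L^2}\big),
\]
where $\beta$ depends only on the coefficients and gains. Iterating from $x(0)=0$ over the finite horizon yields $\|\nu\|=\|\mathcal Vx+e\|\le\kappa\|e\|$, with $\kappa>0$ independent of $\nu$. By \eqref{sq1},
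\[
\gamma^2\|\nu\|^2-\|z\|^2\ge h\|e\|^2\ge h\kappa^{-2}\|\nu\|^2 .
\]
Hence $\|L_K\|^2\le\gamma^2-h\kappa^{-2}<\gamma^2$, which is 1).

\emph{Signs.} For every $x_0$,
\[
x_0^TQ_1(0)x_0\le J_1(u^*,0)\le0\le J_2(u^*,\nu^*)=x_0^T\tilde Q_1(0)x_0 .
\]
Deleting the first $k$ terms of all matrix sequences leaves a solution of \eqref{R1}--\eqref{U} with horizon $K-k$. The same inequalities therefore give $Q_1(k)\le0\le\tilde Q_1(k)$.
\end{proof}

\begin{remark}\label{misprints}
Equations \eqref{R1}--\eqref{U} correct three misprints in Section 4 of the arXiv text of \cite{ZM}.
\begin{enumerate}
\item[(i)] The formulas for $\mathbb U$ and $\mathbb V$ are printed without their minus signs.
\item[(ii)] The factor $C^T$ in $G_u$ is printed as $C$.
\item[(iii)] Both recursions in \eqref{R2} are printed with an extra summand $I_q$.
\end{enumerate}
The corrected equations are the ones obtained by applying Theorems 2.4 and 3.1 of \cite{ZM} to the closed loop, as the proof there does. Example \ref{ex1} shows that the statement is false if (i) or (iii) is left uncorrected.

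The numerical example of \cite{ZM} has the minus signs but retains the summand in (iii). That version is covered too. If $I_n$ is added to both recursions in \eqref{R2}, our proof applies with $J_2+\|x\|^2$ in place of $J_2$: one only replaces $\|\Phi x\|^2$ by $\|\Phi x\|^2+\|x\|^2$ in \eqref{sq2}.
\end{remark}

\begin{remark}
In \cite{ZM} the noise is introduced as white and uncorrelated with $\nu(k)$. The proof of Lemma 2.2 there takes $\omega(k)$ to be independent of $x(k)$ and of the arbitrary adapted input $\nu(k)$, which implies \eqref{noise}. Example \ref{ex2} shows that uncorrelatedness alone is not enough.
\end{remark}

\begin{remark}
If $F_1=0$, then $U=\mathbb U=0$ and \eqref{R2} is a linear recursion that is always solvable. Theorem \ref{main} then gives the bounded real lemma \cite[Theorem 2.4]{ZM}. If $B,\tilde B,D,\tilde D$ vanish, then $V=\mathbb V=0$ and \eqref{R1} is always solvable, which gives the LQ result \cite[Theorem 3.1]{ZM}. Both hold under \eqref{noise}.
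\end{remark}

\section{Examples}

In both examples all variables are scalar, $\Phi=\Psi=1$, and the coefficients not mentioned are zero. The examples are not used in the proof above.

\begin{example}\label{ex1}
Let $K=1$, $x_0\neq0$ and $A=F_1=1$. Then
\[
J_2=x_0^2+u(0)^2+(x_0+u(0))^2+\E u(1)^2,
\]
so optimality requires $u(0)=-x_0/2$. Equations \eqref{R1}--\eqref{U} give $\mathbb U(0)=-1/2$, as they should. The printed equations are solvable but give $2/3$. Correcting only (i) gives $-2/3$, and correcting only (iii) gives $1/2$.

Take instead $A=B=1$, $F_1=0$ and $\gamma^2=2$. Then $u^*=0$ and
\[
J_1(u^*,\nu)=(\nu(0)-x_0)^2+2\E\nu(1)^2-3x_0^2 .
\]
The worst case disturbance has $\nu(0)=x_0$. Equation \eqref{V} gives $\mathbb V(0)=1$, whereas the printed sign gives $-1$.
\end{example}

\begin{example}\label{ex2}
Let $K=2$, $D=1$ and $\gamma^2=3/2$, so that $x(k+1)=\omega(k)\nu(k)$. Equations \eqref{R1}--\eqref{U} are solved by zero gains, $P_1=Q_1=-1$ and $\tilde P_1=\tilde Q_1=1$ on $N_K$, with $H=\tilde H\ge1/2$. Let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be independent fair signs, and put
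\[
\eta=(1+\varepsilon_0)/\sqrt2,\qquad \omega=(\varepsilon_0,\ \eta\varepsilon_1,\ \varepsilon_2).
\]
This noise is white with mean zero and variance one, and $\omega(k)$ is uncorrelated with every admissible $\nu(k)$. However, for $x_0=0$ and $\nu=(0,\eta,0)$ we get $\|\nu\|^2=1$ and $\|z\|^2=\E\eta^4=2>\gamma^2$. The conditional variance in \eqref{noise} therefore cannot be replaced by the unconditional one.
\end{example}

\section{Conclusion}

For noise satisfying \eqref{noise}, the identity \eqref{id} and the corrected coupled equations turn each player's cost into a constant plus one square. The two squares give the worst case disturbance, the optimal control, the strict attenuation bound and the signs of $Q_1$ and $\tilde Q_1$ on a finite horizon.

\end{document}
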